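# Optimal Eigengap Dependence in Supervised–Residual Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised–Residual Dimension Reduction (SRDR) joins a block Krylov subspace to the leading principal directions of its orthogonal complement. The known error bound for this loading space has order $\varepsilon/(sg)$, where $\varepsilon$ is the sampling error, $s$ the smallest Krylov singular value, and $g$ the residual eigengap. We determine how far this bound can be improved. The setting is Gaussian, with covariance norms at most one, predictor trace at most $d$, fixed tuning parameters and response dimension, and small $s$, $g$ and $\varepsilon=\sqrt{d/n}$. If the loading space has regression approximation error at most $\alpha^2$, its minimax operator-norm error has order

$$
\min\Big\{1,\ \frac{\varepsilon}{g}+\frac{\varepsilon}{s\sqrt{g(g+\kappa_*)}}\Big\},\qquad \kappa_*=\frac{\varepsilon}{\varepsilon+\alpha}.
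$$

No estimator improves on the product $sg$ when $\alpha\ge\varepsilon/g$. When the space contains the regression coefficients, $sg$ can be replaced by $\min(g,s\sqrt g)$, although SRDR itself retains the slower rate. A low-rank modification of the residual covariance attains the minimax rate. A data-driven version does so with probability at least $1-\exp(-d)$, given $d$ but not $s$, $g$ or $\alpha$.

## 1 Introduction

Dimension reduction is often carried out in stages, with later directions estimated after earlier ones have been removed. Errors then pass from one stage to the next. For principal component analysis (PCA), Liao et al. (2024) bound this propagation by products of inverse eigengaps.

Partial least squares provides a supervised first stage. Its directions form a Krylov space (Helland 1988), which is closely connected to reducing subspaces of the predictor covariance (Cook et al. 2013). The sensitivity of Krylov spaces was studied by Carpraux et al. (1996), and statistical upper bounds were given by Finocchio and Krivobokova (2023) and Castelli (2026). These results do not involve a residual stage.

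Zhong et al. (2026) introduced SRDR, which removes a block Krylov space and applies PCA to what remains. Their Theorem 3.5, the closest earlier result, divides the supervised error by the residual eigengap. Their Corollary C.10 bounds prediction risk using this subspace error and a separate approximation error. They give no lower bound, and we know of none for this target.

The present analysis shows that the approximation error controls how accurately the loading space can be estimated. A space that predicts well is nearly invariant under the predictor covariance. Near invariance can be used to correct the residual directions for first-stage error, and SRDR does not use it. For Gaussian data and fixed tuning parameters, we prove matching upper and lower bounds at every level of approximation error, give an adaptive spectral estimator, and find the worst-case order of SRDR.

Several ingredients have precedents. Principal covariates regression adds a response-dependent low-rank term before an eigendecomposition (de Jong and Kiers 1992). Nakatsukasa (2020) sharpens subspace bounds by using the structure of residuals. Inverse square roots of a separation parameter occur in shared-subspace estimation, under a different model (Song et al. 2026). Our selection rule adapts the idea of the square-root and scaled lasso (Belloni et al. 2011; Sun and Zhang 2012), and our use of curvature and packing arguments follows Vu and Lei (2013).

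## 2 Methods

### 2.1 Problem setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent mean-zero Gaussian vectors in $\mathbb R^p\times\mathbb R^q$ with covariance $\Omega$. Write $\Sigma=\mathbb E XX^\top$, $C=\mathbb E XY^\top$ and $\beta=\Sigma^+C$. Unmarked norms are Euclidean or operator norms, and $s_j(\cdot)$ and $\lambda_j(\cdot)$ are singular values and eigenvalues in decreasing order.

Fix a Krylov order $a\ge1$ and a residual dimension $b\ge1$. Put $k=aq$, $r=k+b<p$, and

$$
K=[C,\Sigma C,\dots,\Sigma^{a-1}C],\qquad \delta_{\rm sup}=s_k(K).
$$

Let $P_{\rm sup}$ project onto $\mathrm{col}(K)$, and define

$$
A=I-P_{\rm sup},\qquad \Sigma_{\rm res}=A\Sigma A,\qquad \delta_{\rm res}=\lambda_b(\Sigma_{\rm res})-\lambda_{b+1}(\Sigma_{\rm res}).
$$

With $P_{\rm res}$ the projector onto the $b$ leading eigenvectors of $\Sigma_{\rm res}$, the SRDR target is $P=P_{\rm sup}+P_{\rm res}$. Write $W=I-P$. The approximation error of a projector $\Pi$ is

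$$
\mathcal A(\Pi)=\min_{\Gamma=\Pi\Gamma}\|\Sigma^{1/2}(\beta-\Gamma)\|_F^2 .
$$

For $q=1$, $\mathcal A(P)$ is the quantity $\mathcal A_{a,b}$ of Zhong et al. (2026).

The class $\mathcal M(s,g,\alpha)$ consists of all $\Omega$ satisfying

$$
\|\Sigma\|\le1,\quad \|\mathrm{Cov}(Y)\|\le1,\quad \mathrm{tr}\,\Sigma\le d,\quad \delta_{\rm sup}\ge s,\quad \delta_{\rm res}\ge g,\quad \mathcal A(P)\le\alpha^2 .
$$

The statistical results assume that $d$ is an integer, $\varepsilon=\sqrt{d/n}$, and

$$
2r\le d\le p,\qquad 0<s,g,\varepsilon\le c_0,\qquad \alpha\ge0, \tag{1}
$$

where $c_0>0$ is sufficiently small and depends only on $a$. The dimension $p$ may be much larger than $n$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the positive constants $c,c_1,c_2,\dots$, depend only on $a$.

Hats denote the corresponding quantities computed from the sample second-moment matrix $\widehat\Omega$. No numerical-rank truncation is used. If $\widehat K$ is rank deficient, $\widehat P_{\rm sup}$ is any rank-$k$ projector whose range contains $\mathrm{col}(\widehat K)$.

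### 2.2 Coupled residual subspace

The matrix $\widehat B=\widehat A\widehat\Sigma\widehat P_{\rm sup}$ holds the covariance between residual predictors and supervised scores. For $0\le\kappa\le1$, define

$$
\widehat M_\kappa=\widehat A\widehat\Sigma\widehat A+\kappa\widehat B\widehat B^\top .
$$

The *coupled estimator* $\widehat P(\kappa)$ is $\widehat P_{\rm sup}$ plus the projector onto $b$ leading eigenvectors of $\widehat M_\kappa$ in $\mathrm{col}(\widehat A)$. SRDR is $\widehat P(0)$.

The modification preserves orthogonality of the two blocks. It also has an observation-space form. If $X_{\rm res}$ and $T_{\rm sup}$ are the residual data matrix and the supervised score matrix, then

$$
\widehat M_\kappa=n^{-1}X_{\rm res}^\top\big(I_n+\kappa n^{-1}T_{\rm sup}T_{\rm sup}^\top\big)X_{\rm res},
$$

so only $n\times n$ matrices need to be diagonalized.

### 2.3 Selection of the coupling weight

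Given a tolerance $\bar\eta>0$ for the supervised error, choose

$$
\widehat\kappa\in\operatorname*{arg\,min}_{\kappa\in\{1,\,1/2,\,1/4,\dots\}}\Big\{\sum_{j>b}\lambda_j(\widehat M_\kappa)+\frac{k\bar\eta^2}{\kappa}\Big\}. \tag{2}
$$

Comparison with $\kappa=1$ shows that only values $\kappa\ge k\bar\eta^2/(k\bar\eta^2+\|\widehat B\|_F^2)$ need to be examined. In the Gaussian model we take

$$
\bar\eta=\min\{1,\ 2^{a+1}L\varepsilon/s_k(\widehat K)\}, \tag{3}
$$

where $L$ is the absolute constant in the concentration bound (7) below.

## 3 Theoretical Properties

### 3.1 Approximation error and invariance

Departure of the target from invariance under $\Sigma$ is measured by

$$
\ell=\|W\Sigma P\|=\|W\Sigma P_{\rm sup}\|.
$$

The two expressions agree because $W\Sigma P_{\rm res}=0$.

**Proposition 3.1 (Accurate spaces are nearly invariant).** *If $\|\Sigma\|\le1$ and $\delta_{\rm sup},\delta_{\rm res}>0$, then*

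$$
\ell\le\mathcal A(P)^{1/2}/\delta_{\rm sup}.
$$

The bound involves neither the Krylov order nor the smallest eigenvalue of $\Sigma$. Its proof is in Appendix A.1.

### 3.2 Perturbation of the coupled estimator

The next result is deterministic, and the removed subspace need not be a Krylov space.

**Theorem 3.2 (Coupled loading-space error).** *Let $\Sigma$ and $\widehat\Sigma$ be positive semidefinite with $\|\Sigma\|\le1$. Let $P_{\rm sup}$ and $\widehat P_{\rm sup}$ be any orthogonal projectors of rank $k$, and suppose $\delta_{\rm res}\ge g>0$. Put $\varepsilon_\Sigma=\|\widehat\Sigma-\Sigma\|$ and $\eta=\|\widehat P_{\rm sup}-P_{\rm sup}\|$.*

*(i) For every $\kappa\in[0,1]$,*

$$
\|\widehat P(\kappa)-P\|\le\frac{11\,\varepsilon_\Sigma}{g}+\frac{23\,(\eta+\kappa\ell)}{\sqrt{g(g+\kappa)}} .
$$

*(ii) If $\widehat\kappa$ is selected by (2) with $\bar\eta\ge\eta$, then, with an absolute implied constant,*

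$$
\|\widehat P(\widehat\kappa)-P\|\lesssim\sqrt r\,\bigg[\frac{\varepsilon_\Sigma}{g}+\min\bigg\{\frac{\bar\eta}{g},\sqrt{\frac{\bar\eta(\bar\eta+\ell)}{g}}\bigg\}\bigg].
$$

At $\kappa=0$, part (i) has the order of Theorem 3.5 of Zhong et al. (2026). At $\kappa=1$ and $\ell=0$, the supervised error is amplified by $g^{-1/2}$ instead of $g^{-1}$.

To first order, supervised error perturbs the residual covariance only through the columns of $B=A\Sigma P_{\rm sup}$. Adding $\kappa BB^\top$ increases the eigenvalues in those directions. This introduces little bias when the directions already lie close to the target. The proof is in Appendix A.2.

### 3.3 Minimax rate

Define

$$
\kappa_*=\frac{\varepsilon}{\varepsilon+\alpha},\qquad \rho=\min\Big\{1,\ \frac{\varepsilon}{g}+\frac{\varepsilon}{s\sqrt{g(g+\kappa_*)}}\Big\}.
$$

**Theorem 3.3 (Minimax loading-space error).** *Assume (1), and write $\mathcal M=\mathcal M(s,g,\alpha)$.*

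*(i) Every estimator $\check P$ satisfies $\sup_{\mathcal M}\Pr(\|\check P-P\|\ge c\rho)\ge1/4$.*

*(ii) The coupled estimator satisfies $\sup_{\mathcal M}\mathbb E\|\widehat P(\kappa_*)-P\|\lesssim\rho$. Hence the minimax risk has order $\rho$.*

*(iii) For every model in $\mathcal M$, the estimator defined by (2) and (3) satisfies $\|\widehat P(\widehat\kappa)-P\|\lesssim\sqrt r\,\rho$ with probability at least $1-\exp(-d)$.*

The estimator in part (iii) does not use $s$, $g$ or $\alpha$. The proof is in Appendices A.3 and A.4.

The term $\varepsilon/g$ is the usual cost of PCA. The other term is the cost of the supervised stage, and it has three regimes.

| Approximation level | Cost of the supervised stage |
|---|---|
| $\alpha\le\varepsilon$ | $\varepsilon/(s\sqrt g)$ |
| $\varepsilon\le\alpha\le\varepsilon/g$ | $\sqrt{\alpha\varepsilon}/(s\sqrt g)$ |
| $\alpha\ge\varepsilon/g$ | $\varepsilon/(sg)$ |

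In the middle regime this cost decreases only as $n^{-1/4}$. In the last, the bound of Zhong et al. (2026) is optimal among all estimators.

### 3.4 Risk of the uncoupled estimator

**Theorem 3.4 (Worst-case error of SRDR).** *Assume (1). There is a model in $\mathcal M(s,g,0)$ under which*

$$
\|\widehat P(0)-P\|\gtrsim\min\{1,\varepsilon/(sg)\}
$$

*with probability at least $2/3$. Consequently, for every $\alpha\ge0$,*

$$
\sup_{\mathcal M(s,g,\alpha)}\mathbb E\|\widehat P(0)-P\|\asymp\min\{1,\varepsilon/(sg)\}.
$$

When $\alpha=0$, uniform consistency of SRDR therefore requires $n\gg d/(s^2g^2)$. The necessary and sufficient condition over all estimators is $n\gg d/g^2+d/(s^2g)$. The difference can also affect prediction.

**Corollary 3.5 (Loss of predictive information).** *Assume (1), $a=b=q=1$ and $\varepsilon\le c_0s$. The model in Theorem 3.4 can be chosen so that $\beta^\top\Sigma\beta\asymp s^2$ and, with probability at least $2/3$,*

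$$
\mathcal A\{\widehat P(0)\}\gtrsim\min\{s^2,\varepsilon^2/g^2\},\qquad \mathcal A\{\widehat P(1)\}\lesssim\varepsilon^2 .
$$

For example, let $s=g=\sqrt\varepsilon$, so that both separations are much larger than the sampling error. On this event SRDR loses a fixed fraction of the explainable variance, whatever linear coefficients are fitted afterwards. The coupled space loses a fraction $O(\varepsilon)$. Both results are proved in Appendix A.5.

## 4 Least Favorable Models

### 4.1 Common design

Only $d$ predictors are active, and the others are identically zero. On the active predictors and the responses, let $\Omega=\tfrac12I+N$. Put $\gamma=2g$ and $m=d-r\ge d/2$. In an orthonormal basis, $N$ has the following parts.

1. The first response coordinate $e_0$ starts a path $e_0,e_1,\dots,e_{a-1}$. Entries of $N$ between consecutive vertices equal $1/10$.
2. Each other response starts a separate path through $a$ predictors, also with entries $1/10$.
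3. A further $b-1$ predictors have diagonal entry $\gamma$ and no other entries.
4. The remaining predictors span $\mathcal H=\mathrm{span}(e_a,v)\oplus\mathcal W$, where $\dim\mathcal W=m$. They contribute $\sigma(e_{a-1}u^\top+ue_{a-1}^\top)+H$. Here $u\in\mathcal H$ is a unit vector, and $H$ is symmetric, is supported on $\mathcal H$, and has norm at most $1/5$.

For $\sigma,\gamma\le1/10$, the paths together have norm at most $1/5$, as do the remaining terms. Thus $\tfrac1{10}I\preceq\Omega\preceq\tfrac9{10}I$ on the active coordinates.

The Krylov matrix of the first response is $[e_1,\dots,e_{a-1},\sigma u]R_a$, where $R_a$ is invertible, triangular, and determined by $a$ alone. The other responses give orthogonal copies with $\sigma$ replaced by $1/10$. Taking $\sigma=s/s_a(R_a)\asymp s$ ensures $\delta_{\rm sup}\ge s$.

On the active part of $\mathrm{col}(A)$, the matrix $\Sigma_{\rm res}-\tfrac12I$ is the direct sum of $\gamma I_{b-1}$ and the compression of $H$ to $\mathcal H\ominus\mathrm{span}(u)$.

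### 4.2 Scenario design

Scenarios I–III are indexed by a unit vector $w\in\mathcal W$. In Scenarios I and II,

$$
H=h\,e_ae_a^\top+\mu(e_av^\top+ve_a^\top)+\gamma vv^\top,\qquad u=\sqrt{1-x^2}\,e_a+xw,\qquad x=\min\Big\{\frac{\varepsilon}{100\sigma},\frac{\gamma}{2\mu}\Big\}. \tag{4}
$$

**Scenario I: exact invariance.** Take $h=1/10$ and $\mu=\sqrt{\gamma/10}$, so that $H$ has rank one. The target contains both $u$ and the range of $H$, which form an angle of order $\sqrt g$. A small movement of $u$ therefore rotates the plane that they span by a much larger amount.

**Scenario II: approximate invariance.** For $\alpha\ge\varepsilon$, take $h=0$ and $\mu=\min\{1/10,\sqrt{\gamma\alpha/\varepsilon}\}$. The stronger coupling produces a larger rotation at the price of some approximation error.

**Scenario III: ordinary PCA.** Take $u=e_a$ and $H=\gamma v_wv_w^\top$, where $v_w=\sqrt{1-x^2}\,v+xw$ and $x=\min\{\varepsilon/(100\gamma),1/2\}$.

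**Scenario IV: failure of SRDR.** Take $u=e_a$ and $H=\tfrac1{10}(e_av^\top+ve_a^\top)+\gamma vv^\top$. This single model is used for Theorem 3.4 and Corollary 3.5.

## 5 Discussion

The product of the two separation parameters is unavoidable if nothing is assumed about the predictive quality of the loading space. When the space predicts well, the covariance between the two blocks carries information that residual PCA discards. One additional low-rank term recovers it up to constants.

The minimax results assume Gaussian observations, a full-rank Krylov matrix and a trace bound that is small relative to $n$. Their constants are not uniform in $a$, although any sharper bound on $\eta$ can be inserted into Theorem 3.2. The tolerance (3) uses $d$ and a concentration constant, and no numerical calibration is attempted. Cross-validated choices of $(a,b)$ are not covered. Corollary 3.5 is an example and does not claim that coupling always improves prediction.

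## Appendix A Technical results and proofs

### A.1 Proof of Proposition 3.1

The supervised space lies in $\mathrm{col}(\Sigma)$. So does each retained residual eigenvector $v$, since $\lambda v=\Sigma v-P_{\rm sup}\Sigma v$ with $\lambda>0$. Hence $J=P\Sigma P$ is invertible on $\mathrm{col}(P)$, where $J^{-1}\succeq I$. The minimizer in $\mathcal A(P)$ is $\Gamma=J^{-1}C$.

Let $Q\in\mathbb R^{p\times q}$ be an orthonormal basis for the part of $\mathrm{col}(K)$ orthogonal to the first $a-1$ Krylov blocks. Multiplication by $\Sigma$ maps those blocks into $\mathrm{col}(K)$, and $W\Sigma P_{\rm res}=0$. Therefore $W\Sigma P=W\Sigma QQ^\top$. Since $WC=0$,

$$
\|(W\Sigma Q)(Q^\top\Gamma)\|=\|W\Sigma(\beta-\Gamma)\|\le\mathcal A(P)^{1/2}.
$$

It remains to show that $s_q(Q^\top\Gamma)\ge\delta_{\rm sup}$. Take a unit vector $z\in\mathrm{col}(Q)$ and put $y=J^{-1}z$. Because $\Sigma^jC=J^jC$ for $j\le a-1$,

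$$
y^\top K=[z^\top\Gamma,\ z^\top C,\dots,z^\top\Sigma^{a-2}C]=[z^\top\Gamma,0,\dots,0].
$$

Thus $\|z^\top\Gamma\|\ge\delta_{\rm sup}\|P_{\rm sup}y\|\ge\delta_{\rm sup}\,z^\top J^{-1}z\ge\delta_{\rm sup}$. □

### A.2 Proof of Theorem 3.2

Necessarily $g\le1$. We may assume $\varepsilon_\Sigma\le1$ and $\eta<1$, since otherwise both bounds are trivial.

*Alignment.* Let $U$ be the direct rotation with $UP_{\rm sup}U^\top=\widehat P_{\rm sup}$ (Davis and Kahan 1970). It rotates each principal plane through its principal angle and fixes the rest. Put $Z=P_{\rm sup}UA$ and $D=AUA$. Then $D$ is symmetric, and

$$
\|U-I\|\le\sqrt2\,\eta,\qquad \|Z\|\le\eta,\qquad \|D-A\|\le\eta^2 .
$$

Define $\widetilde\Sigma=U^\top\widehat\Sigma U$ and $\widetilde B=A\widetilde\Sigma P_{\rm sup}$. We have $\|\widetilde B-B\|\le\varepsilon_\Sigma+3\eta$. Also $\|\widetilde B\|\le\|\widetilde\Sigma-I\|\le1$, because $0\preceq\widetilde\Sigma\preceq2I$.

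Since $UA=D+Z$,

$$
AU^\top\Sigma UA=D\Sigma D+DBZ+Z^\top B^\top D+Z^\top\Sigma Z .
$$

This differs from $\Sigma_{\rm res}+BZ+Z^\top B^\top$ by at most $5\eta^2$ in norm. Replacing $\Sigma$ by $\widehat\Sigma$ on the left and $B$ by $\widetilde B$ on the right gives

$$
A\widetilde\Sigma A=\Sigma_{\rm res}+\widetilde BZ+Z^\top\widetilde B^\top+E,\qquad \|E\|\le3\varepsilon_\Sigma+11\eta^2 . \tag{5}
$$

Let $\widetilde M_\kappa=A\widetilde\Sigma A+\kappa\widetilde B\widetilde B^\top=U^\top\widehat M_\kappa U$ and $\widetilde W=U^\top\{I-\widehat P(\kappa)\}U$. Then $\widetilde W$ projects onto the trailing eigenvectors of $\widetilde M_\kappa$ in $\mathrm{col}(A)$, and

$$
\|\widehat P(\kappa)-P\|\le\|\widetilde W-W\|+3\eta . \tag{6}
$$

*Part (i).* Put $\psi=\|\widetilde W-W\|$. If $\psi>0$, the largest principal angle provides unit vectors $w\in\mathrm{col}(W)$ and $y\in\mathrm{col}(P_{\rm res})$ such that

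$$
\widetilde w=\sqrt{1-\psi^2}\,w+\psi y\in\mathrm{col}(\widetilde W),\qquad \widetilde y=\sqrt{1-\psi^2}\,y-\psi w\in\mathrm{col}(A-\widetilde W).
$$

The matrix $\Sigma_{\rm res}$ commutes with $W$, and $\widetilde M_\kappa$ commutes with $\widetilde W$. Hence

$$
\widetilde w^\top\Sigma_{\rm res}\widetilde w-w^\top\Sigma_{\rm res}w\ge g\psi^2,\qquad w^\top\widetilde M_\kappa w-\widetilde w^\top\widetilde M_\kappa\widetilde w\ge0 .
$$

The matrix $ww^\top-\widetilde w\widetilde w^\top$ has nuclear norm $2\psi$. Adding the inequalities and using (5) gives $g\psi^2\le2\|E\|\psi+T$, where

$$
T=2\,\mathrm{tr}\{(ww^\top-\widetilde w\widetilde w^\top)\widetilde BZ\}+\kappa(l^2-\tilde l^2),\qquad l=\|\widetilde B^\top w\|,\quad \tilde l=\|\widetilde B^\top\widetilde w\|.
$$

For $\kappa>0$, maximization over $\tilde l$ yields

$$
T\le2\eta(l+\tilde l)+\kappa(l^2-\tilde l^2)\le(\eta+\kappa l)^2/\kappa .
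$$

For every $\kappa$, the inequalities $l^2-\tilde l^2\le2l(l-\tilde l)$ and $|l-\tilde l|\le\sqrt2\,\psi$ yield $T\le4\psi(\eta+\kappa l)$. Since $\min(1/\kappa,16/g)\le17/(g+\kappa)$, the two bounds imply

$$
\psi\le\frac{2\|E\|}{g}+\frac{\sqrt{17}\,(\eta+\kappa l)}{\sqrt{g(g+\kappa)}} .
$$

Put $\omega=(\eta+\kappa\ell)/\sqrt{g(g+\kappa)}$. We have $l\le\ell+\varepsilon_\Sigma+3\eta$ and $\eta\le\eta/\sqrt g\le\sqrt2\,\omega$. By (5) and (6),

$$
\|\widehat P(\kappa)-P\|\le(6+\sqrt{17})\frac{\varepsilon_\Sigma}{g}+44\omega^2+(4\sqrt{17}+3\sqrt2)\,\omega .
$$

This proves the claim for $\omega\le1/23$, and the claim is trivial otherwise.

*Part (ii).* Put $\nu=\sqrt k\,\bar\eta$, so that $\|Z\|_F\le\nu$. For $t\ge0$, let $f(t)=\min_\kappa(\kappa t^2+\nu^2/\kappa)$ over the grid in (2). Comparing a minimizer $\kappa$ with $\kappa/2$ shows that $\kappa t\le\sqrt2\,\nu$. The continuous, piecewise quadratic function $f$ therefore has slope at most $3\nu$, and

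$$
2\nu t\le f(t)\le\nu^2+3\nu t .
$$

The sum in (2) is the minimum of $\mathrm{tr}(W'\widetilde M_\kappa)$ over projectors $W'\preceq A$ of rank $p-r$. Interchanging the two minimizations shows that $\widetilde W$, evaluated at $\widehat\kappa$, minimizes

$$
\mathrm{tr}(W'\widetilde\Sigma)+f(\|W'\widetilde B\|_F).
$$

Now put $\psi=\|\widetilde W-W\|_F$, $l=\|W\widetilde B\|_F$ and $\tilde l=\|\widetilde W\widetilde B\|_F$. The curvature lemma of Vu and Lei (2013) states that $\mathrm{tr}\{(\widetilde W-W)\Sigma_{\rm res}\}\ge g\psi^2/2$. Compare $\widetilde W$ with $W'=W$, and note that their difference has rank at most $2b$. Then (5) gives

$$
g\psi^2/2\le\sqrt{2b}\,\|E\|\psi+T,\qquad T=2\,\mathrm{tr}\{(W-\widetilde W)\widetilde BZ\}+f(l)-f(\tilde l).
$$

The slope bound and $\|\widetilde B\|\le1$ give $T\le5\nu\psi$. The bounds on $f$ give

$$
T\le2\nu(l+\tilde l)+\nu^2+3\nu l-2\nu\tilde l=\nu^2+5\nu l .
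$$

Therefore

$$
\psi\le\frac{2\sqrt{2b}\,\|E\|}{g}+\min\bigg\{\frac{10\nu}{g},\sqrt{\frac{2\nu^2+10\nu l}{g}}\bigg\},\qquad l\le\sqrt k\,(\ell+\varepsilon_\Sigma+3\bar\eta).
$$

Let $\omega$ now denote the minimum in the statement of part (ii). Then $\omega\ge\bar\eta/\sqrt g$, and we may assume $\omega\le1$. It follows that $\eta\le\omega$, $\eta^2/g\le\omega$ and $\sqrt{\bar\eta\varepsilon_\Sigma/g}\le\omega+\varepsilon_\Sigma/g$. Substitution into (6) completes the proof. □

### A.3 Upper bounds in Theorem 3.3

Put $\Delta=\|\widehat\Omega-\Omega\|$. Koltchinskii and Lounici (2017) show that, up to an absolute constant, $\Delta$ is at most

$$
\sqrt{\|\Omega\|\,\mathrm{tr}\,\Omega/n}+\mathrm{tr}\,\Omega/n+\|\Omega\|\big(\sqrt{t/n}+t/n\big)
$$

with probability at least $1-\exp(-t)$, for each $t\ge1$. Here $\|\Omega\|\le2$ and $\mathrm{tr}\,\Omega\le2d$. Hence there is an absolute constant $L$ such that

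$$
\mathbb E\Delta\le L\varepsilon,\qquad \Pr(\Delta>L\varepsilon)\le\exp(-d). \tag{7}
$$

We take $c_0$ small enough that $L\varepsilon\le1$.

If $\Delta\le1$, induction gives $\|\widehat\Sigma^j\widehat C-\Sigma^jC\|\le(2^{j+1}-1)\Delta$, so $\|\widehat K-K\|\le2^{a+1}\Delta$. The identities $\widehat A\widehat K=0$ and $AK=0$ then give

$$
\eta\le2^{a+1}\Delta/s,\qquad \eta\le2^{a+1}\Delta/s_k(\widehat K). \tag{8}
$$

The first inequality also holds trivially when $\Delta>1$.

Proposition 3.1 gives $\ell\le\alpha/s$, and thus $\kappa_*\ell\le\varepsilon/s$. Part (ii) follows by taking expectations in Theorem 3.2(i).

For part (iii), suppose $\Delta\le L\varepsilon$. Then $\bar\eta\ge\eta$ by (8). Moreover $\bar\eta\le2^{a+2}L\varepsilon/s$, because either this bound exceeds one or $s_k(\widehat K)\ge s/2$. The minimum in Theorem 3.2(ii) is consequently at most a constant times

$$
\frac{\varepsilon}{s}\min\Big\{\frac1g,\frac1{\sqrt{g\kappa_*}}\Big\}\le\frac{\sqrt2\,\varepsilon}{s\sqrt{g(g+\kappa_*)}} .\qquad\square
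$$

### A.4 Lower bound in Theorem 3.3

*Geometry of Scenarios I and II.* In both scenarios, $\gamma\le\mu\le1/10$ and $0\le h\le\mu^2/\gamma$. By (4), $x\le1/2$ and $hx^2\le\gamma/4$.

Put $u_\perp=\sqrt{1-x^2}\,w-xe_a$. The compression of $H$ to $\mathcal H\ominus\mathrm{span}(u)$ vanishes outside $\mathrm{span}(v,u_\perp)$. In that basis it equals

$$
\begin{pmatrix}\gamma&-\mu x\\-\mu x&hx^2\end{pmatrix}.
$$

One eigenvalue is at least $\gamma$ and the other is at most $\gamma/4$, so $\delta_{\rm res}\ge g$. The discarded eigenvector is

$$
z=\sin\vartheta\,v+\cos\vartheta\,u_\perp,\qquad \tan2\vartheta=\frac{2\mu x}{\gamma-hx^2}\le\frac43,\qquad 0<\vartheta<\pi/4 .
$$

In particular, $\cos2\vartheta\ge3/5$ and $\sin2\vartheta\ge\mu x/\gamma$.

Write $P_w$ for the target. The component of $P_wv=v-z\sin\vartheta$ in $\mathcal W$ is $-\tfrac12\sin2\vartheta\sqrt{1-x^2}\,w$. If $\|w-w'\|\ge1/4$, it follows that

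$$
\|P_w-P_{w'}\|\ge\frac{\mu x}{10\gamma}\gtrsim\min\Big\{1,\frac{\mu\varepsilon}{sg}\Big\}. \tag{9}
$$

*Approximation error.* In these scenarios, $W\Sigma P=z(z^\top Hu)u^\top$.

In Scenario I, $H$ is positive semidefinite of rank one, so the smaller eigenvalue of its compression is zero. Hence $Hz=0$ and $\ell=0$. The target is invariant and contains the columns of $C$, so it contains those of $\beta$. Thus $\mathcal A(P)=0$.

In Scenario II, $\ell\le\mu\sin\vartheta\le\mu^2x/\gamma$. Let $\Gamma$ minimize $\mathcal A(P)$. Only its first column $\Gamma_1$ has a component in $\mathcal H$, and $\|\Gamma_1\|\le10\|C\|\le1$. Let $\Pi$ project onto $\mathrm{col}(P)\cap\mathcal H$. The normal equations $P\Sigma\Gamma=C$ give

$$
\Pi\Sigma\Pi\Gamma_1=\begin{cases}\sigma u,&a=1,\\ -\sigma(e_{a-1}^\top\Gamma_1)u,&a\ge2.\end{cases}
$$

Therefore $|u^\top\Gamma_1|\le10\sigma$. Since $\Sigma(\beta-\Gamma)=-W\Sigma\Gamma$,

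$$
\mathcal A(P)^{1/2}\le\sqrt{10}\,\ell\,|u^\top\Gamma_1|\le32\,\sigma x\,\mu^2/\gamma\le\alpha .
$$

In Scenario III, $\delta_{\rm res}=\gamma$ and the target is invariant, so $\mathcal A(P)=0$. Applying the projectors to $v$ shows, for $\|w-w'\|\ge1/4$, that

$$
\|P_w-P_{w'}\|\ge x/5\gtrsim\min\{1,\varepsilon/g\}. \tag{10}
$$

All three families thus belong to $\mathcal M(s,g,\alpha)$.

*Testing.* Choose a maximal $1/4$-separated subset of the unit sphere of $\mathcal W$. Balls of radius $1/2$ about its points cover the shell with radii $3/4$ and $5/4$. As $m\ge2$, comparison of volumes shows that it has at least $2^m$ points.

Within each scenario, $\|\Omega_w-\Omega_{w'}\|_F^2\le8\varepsilon^2/10^4$. The symmetrized Kullback–Leibler divergence for one observation is

$$
\tfrac12\mathrm{tr}\{\Omega_w^{-1}(\Omega_w-\Omega_{w'})\Omega_{w'}^{-1}(\Omega_w-\Omega_{w'})\}\le50\|\Omega_w-\Omega_{w'}\|_F^2 .
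$$

The divergence for $n$ observations is therefore at most $0.04d\le(m/4)\log2$.

By Fano's inequality, any test among $M$ laws with pairwise divergences at most $\chi$ has maximal error probability at least $1-(\chi+\log2)/\log M$ (Yu 1997). Here this is at least $1/4$. Hence every estimator, at some member of each family, errs by at least half the separation with probability at least $1/4$.

By (9) and (10), the three separations are at least constant multiples of the following quantities, each truncated at one:

$$
\frac{\varepsilon}{s\sqrt g},\qquad \frac{\varepsilon}{s\sqrt g}\min\Big\{\frac1g,\frac\alpha\varepsilon\Big\}^{1/2}\quad(\text{if }\alpha\ge\varepsilon),\qquad \frac\varepsilon g .
$$

Since $(g+\kappa_*)^{-1}\le1+\min\{1/g,\alpha/\varepsilon\}$, the largest separation is at least a constant multiple of $\rho$. □

### A.5 Error of the uncoupled estimator

*Proof of Theorem 3.4.* The upper bound follows from Theorem 3.2(i) at $\kappa=0$, together with (7) and (8).

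For the lower bound, use Scenario IV. Its target is invariant and $\delta_{\rm res}=\gamma$, so it belongs to $\mathcal M(s,g,0)$. For $c_0\le1/2$ we have $n\ge d+q$. Almost surely, $\widehat\Omega$ is then positive definite on the active coordinates and $\widehat K$ has rank $k$. The fitted spaces lie in those coordinates, so we may take $p=d$.

Write $N_X=\Sigma-\tfrac12I$. Then

$$
N_X=PN_XP=P_{\rm sup}N_X+P_{\rm res}N_XP_{\rm sup}+\gamma P_{\rm res},\qquad N_Xv=e_a/10+\gamma v .
$$

Put $\widehat W=I-\widehat P(0)$, $\widehat P_{\rm res}=\widehat P(0)-\widehat P_{\rm sup}$ and $\phi=\|\widehat P(0)-P\|$. We have $\|\widehat WP\|\le\phi$, $\|\widehat WP_{\rm sup}\|\le\eta$ and $\|\widehat P_{\rm sup}v\|\le\eta$. Residual PCA gives $\widehat W\widehat\Sigma\widehat P_{\rm res}=0$. Hence

$$
\|\widehat WN_X\widehat P_{\rm res}\|\le\Delta,\qquad \|\widehat WN_X\widehat P_{\rm sup}v\|\le\eta\phi,\qquad \|\widehat WN_X\widehat W\|\le(2\eta+\gamma)\phi .
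$$

Substituting $v=(\widehat P_{\rm res}+\widehat P_{\rm sup}+\widehat W)v$ into $\widehat WN_Xv$ yields

$$
\|\widehat We_a\|/10\le\Delta+(2\gamma+3\eta)\phi . \tag{11}
$$

We next bound the left side from below. Let $\widehat t_0=0$, let $\widehat t_1$ be ten times the first column of $\widehat C$, and set

$$
\widehat t_{j+1}=10(\widehat\Sigma-\tfrac12I)\widehat t_j-\widehat t_{j-1},\qquad 1\le j<a .
$$

These vectors lie in $\mathrm{col}(\widehat K)$. Their population versions are $t_j=e_j$ for $1\le j<a$ and $t_a=10\sigma e_a$. If $\Delta\le1$, then $\|\widehat t_j-t_j\|\lesssim\Delta$.

Put $\xi=\widehat t_a-10\sigma e_a$. Since $WN_X=0$, the recurrence gives

$$
W\xi=10\,W\widehat\Omega y+O(\Delta^2),\qquad y=e_{a-1}-e_{a-3}+\cdots,
$$

where the sum runs over nonnegative indices and predictor vectors are viewed in $\mathbb R^{d+q}$.

The vector $WX\sim N(0,W/2)$ is independent of $y^\top(X,Y)$, whose variance is $y^\top\Omega y\ge1/10$. Thus $\|W\widehat\Omega y\|^2$ has the law of $(y^\top\Omega y)\chi_m^2\chi_n^2/(2n^2)$. Chernoff's bound gives $\Pr(\chi_j^2\le j/200)\le1/8$ for all $j\ge1$.

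Combine this with (7), (8) and $d\ge4$. For small $c_0$, there is an event of probability at least $2/3$ on which

$$
\Delta\le L\varepsilon,\qquad \|W\xi\|\ge c_1\varepsilon,\qquad \|\xi\|\le c_2\varepsilon,\qquad \eta\le c_2\varepsilon/\sigma . \tag{12}
$$

Because $\widehat W\widehat t_a=0$,

$$
10\sigma\|\widehat We_a\|=\|\widehat W\xi\|\ge c_1\varepsilon-c_2\varepsilon\phi .
$$

Together with (11), this gives

$$
c_1\varepsilon\le100L\sigma\varepsilon+(200\sigma\gamma+301c_2\varepsilon)\phi .
$$

For small $c_0$, the first term on the right is at most $c_1\varepsilon/2$. Hence $\phi\gtrsim\varepsilon/(sg+\varepsilon)$. □

*Proof of Corollary 3.5.* Here $\sigma=s$, and inversion on $\mathrm{span}(e_1,v)$ gives

$$
\beta=\frac{s\{(1/2+\gamma)e_1-v/10\}}{0.24+\gamma/2}.
$$

Thus $|v^\top\beta|\ge s/3$, $|e_1^\top\beta|\le3s$ and $\beta^\top\Sigma\beta\asymp s^2$.

Work on the event (12). Since $b=1$, we have $\|\widehat Wv\|\ge\phi-\eta$. Therefore

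$$
\|\widehat W\beta\|\ge\frac s3(\phi-\eta)-3s\eta\ge c_3\min\{s,\varepsilon/g\}-c_4\varepsilon .
$$

The assumptions $\varepsilon\le c_0s$ and $g\le c_0$ allow the last term to be absorbed. The first claim follows from $\mathcal A\{\widehat P(0)\}\ge\|\widehat W\beta\|^2/10$.

For $\kappa=1$, the population matrix is $M_1=\Sigma_{\rm res}+vv^\top/100$. Its leading eigenvector is $v$, with eigengap at least $1/100$. Also $\|\widehat M_1-M_1\|\lesssim\Delta+\eta$. The Davis–Kahan inequality bounds the eigenprojector error by an absolute constant times the perturbation norm divided by the gap. It gives $\|\widehat P(1)-P\|\lesssim\varepsilon/s$. Finally,

$$
\mathcal A\{\widehat P(1)\}\le\|\beta\|^2\|\widehat P(1)-P\|^2\lesssim\varepsilon^2 .\qquad\square
$$
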